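# Solvability of constrained nonsmooth equations with feasible inexact Newton steps

Claude

*Autonomous unpublished manuscript*

An inexact Newton method for a Lipschitz equation on a convex set breaks down when no feasible step reduces the linearized residual by a given factor $\theta<1$. We ask whether a solution must exist if this never happens. Suppose that the set is a compact convex body in $R^n$, $n\ge 2$, and that all matrices of the B-differential have positive determinant and condition number at most $\kappa$. For exact steps the answer is positive for every $\kappa$. In the plane it is positive for all such problems if and only if $\theta<2\kappa/(1+\kappa^2)$. In $R^n$ it is positive if $\theta<\kappa^{-2+2/n}$, and for Lipschitz functions this bound is optimal up to a factor depending only on $n$. The main tool is an optimality condition that supplements Clarke's condition with an identity for determinants.

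*Keywords:* nonsmooth equation, inexact Newton method, constrained system, B-differential, existence of solutions, error bound

*2020 Mathematics Subject Classification codes:* 65H10, 49J52, 47H10, 30C65

## 1 Introduction

Let $\Omega\subset R^n$, $n\ge2$, be a closed convex set with nonempty interior, and let $F$ be a Lipschitz function from a neighborhood of $\Omega$ to $R^n$. We are concerned with the solvability of

$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

The inexact Newton method of Dembo, Eisenstat and Steihaug [3] was extended to nonsmooth equations by Martínez and Qi [11], and to smooth constrained equations by Kozakevich, Martínez and Santos [10]. Śmietański [19] combined the two settings. His algorithm takes a matrix $V$ from the B-differential [15]

$$\partial_BF(x)=\left\{\lim JF(x_k): x_k\to x,\ x_k\in D_F\right\},$$

where $D_F$ is the set on which the Jacobian $JF$ exists. It then looks for $s$ such that

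$$x+s\in\Omega,\qquad \|Vs+F(x)\|\le\theta\|F(x)\|, \tag{2}$$

with a fixed $\theta\in[0,1)$. We call such an $s$ a *$\theta$-step* for $V$ at $x$. If there is no $\theta$-step of length at most a given $M$, the algorithm breaks down.

Our question is the following. *If $\Omega$ is compact and the algorithm cannot break down at any of its points, must (1) have a solution?* Equivalently, is the breakdown test able to detect every unsolvable problem?

For smooth $F$ the answer is positive, because (2) fails at a minimizer of $\|F\|$ on $\Omega$ that is not a zero. By the optimality condition of Clarke [2], the same holds if a step is required for every matrix in $\partial F(x)=\operatorname{conv}\partial_BF(x)$. The algorithm, however, does not use this convex hull. Read literally, the first assertion of Theorem 4 in [19] gives a positive answer for all Lipschitz functions, but its proof relies on a further condition on $\|F\|^2$ (condition (9) there). Some hypothesis is needed. The function

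$$F(x)=(1+|x_1|,x_2,\dots,x_n) \tag{3}$$

has no zero, although all its exact Newton steps end in $[-1,1]^n$.

The function (3) is a fold, so it is natural to prescribe the sign of the determinant.

**Assumption $R_\kappa$:** For $\kappa\ge1$, the function $F$ satisfies $R_\kappa$ at $x$ if every $V\in\partial_BF(x)$ has

$$\det V>0,\qquad \operatorname{cond}V=\|V\|\,\|V^{-1}\|\le\kappa.$$

Sign conditions of this kind are well known for unconstrained problems. They make $F$ an open mapping, by a theorem of Reshetnyak [17]. They also enter the inverse function theorems of Gowda [7] and of Pang, Sun and Sun [14], and the Newton method of Radons, Lehmann, Streubel and Griewank [16]. Openness excludes nonzero minima of $\|F\|$ inside $\Omega$, but not on its boundary.

For smooth functions, Smale [18] derived solvability from a boundary condition on the Newton direction. For nonsmooth constrained problems, the results of Izmailov [9] and of de Oliveira and Ferreira [4] start from a known solution and impose regularity on the whole Clarke Jacobian. Brouwer's theorem does not apply, since the Newton map is discontinuous. Its extensions to general discontinuous maps, such as that of Adams and Frick [1], give only approximate fixed points.

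We first prove that, for compact $\Omega$, feasible exact steps imply solvability as soon as $\det JF>0$ almost everywhere. Under $R_\kappa$, feasible $\theta$-steps imply solvability if $\theta$ is smaller than

$$\theta_n(\kappa)=\begin{cases}\dfrac{2\kappa}{1+\kappa^2}, & n=2,\\[2mm] \kappa^{-2+2/n}, & n\ge3.\end{cases} \tag{4}$$

For $n=2$ this value is exact. For $n\ge3$ it is optimal in the class of Lipschitz functions, up to a factor depending only on $n$. In particular, the familiar condition $\theta\kappa<1$ is sufficient in the plane and insufficient in every higher dimension. Semismoothness is not assumed. To our knowledge, the question has not been studied before.

Section 2 treats exact steps and proves the optimality condition. Section 3 contains the existence theorem for inexact steps and an error bound. The examples in section 4 establish the optimality of (4), and section 5 concludes.

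**Notation.** Vectors carry the Euclidean norm and matrices the induced norm. We write $e_1,\dots,e_n$ for the standard basis, $B(x,r)$ for an open ball and $\operatorname{adj}V$ for the adjugate of $V$. Where $F\ne0$, we put $\nu=F/\|F\|$.

## 2 Exact steps and an optimality condition

We use the Piola identity, according to which the columns of $\operatorname{adj}JF$ are divergence free for smooth $F$. It also underlies a classical proof of Brouwer's theorem (see [5], section 8.1.4).

**Lemma 1** *Let $F\neq0$ on an open set $G\subset\Omega$, and let $\phi\in C^1(G)$. If $U=\{x\in G:\|F(x)\|+\phi(x)<t\}$ has compact closure in $G$, then*

$$\int_U\left(JF^T\nu+\nabla\phi\right)dx=0,\qquad \int_U\|F\|^{1-n}\det\left(JF+\nu\nabla\phi^T\right)dx=0. \tag{5}$$

**Proof.** The function $\zeta=\max\{t-\|F\|-\phi,0\}$ is Lipschitz and has compact support in $G$. Almost everywhere, its gradient equals $-(JF^T\nu+\nabla\phi)$ in $U$ and zero outside $U$. The first identity is $\int\nabla\zeta=0$.

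Now put $q=\|F\|^{-n}\operatorname{adj}(JF)F$. The field $y/\|y\|^n$ is divergence free away from the origin. For smooth $F$, the Piola identity and the chain rule therefore give $\operatorname{div}q=0$, and so $\int q^T\nabla\zeta=0$. This equality extends to Lipschitz $F$ by mollification, since near $\overline U$ the mollified functions converge uniformly and their Jacobians converge boundedly almost everywhere. Finally,

$$q^T(JF^T\nu+\nabla\phi)=\|F\|^{1-n}\left(\det JF+\nabla\phi^T\operatorname{adj}(JF)\nu\right)=\|F\|^{1-n}\det\left(JF+\nu\nabla\phi^T\right).\ \blacksquare$$

The next function is the universal barrier of Nesterov and Nemirovskii [13].

**Lemma 2** *If $\Omega$ is compact, there is a smooth function $b$ on $\operatorname{int}\Omega$ that is bounded below, tends to $+\infty$ at the boundary and satisfies*

$$\nabla b(x)^T(y-x)\le n\quad\text{for all }x\in\operatorname{int}\Omega,\ y\in\Omega. \tag{6}$$

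**Proof.** Let $\sigma(u)=\max_{y\in\Omega}u^Ty$ and

$$b(x)=\log\int_{\|u\|=1}\left(\sigma(u)-u^Tx\right)^{-n}du.$$

This function is bounded below because $\sigma(u)-u^Tx\le\operatorname{diam}\Omega$. The left side of (6) is $n$ times a weighted mean of the ratios $u^T(y-x)/(\sigma(u)-u^Tx)$, each of which is at most 1.

If $u_0$ is an outer unit normal at a boundary point $z$, then $\sigma(u)-u^Tz\le\|u-u_0\|\operatorname{diam}\Omega$. The integral therefore diverges at $z$, and Fatou's lemma gives $b(x)\to+\infty$ as $x\to z$. ■

**Theorem 3** *Let $\Omega$ be compact. If*

$$\det JF(x)>0\quad\text{and}\quad x-JF(x)^{-1}F(x)\in\Omega$$

*for almost all $x\in\Omega$, then (1) has a solution.*

**Proof.** Suppose not, and choose $\varepsilon>0$ with $\varepsilon n<\min_\Omega\|F\|$. Apply Lemma 1 with $G=\operatorname{int}\Omega$, $\phi=\varepsilon b$ and $t$ so large that $U\ne\emptyset$. For $s=-JF^{-1}F$, inequality (6) gives

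$$\det\left(JF+\nu\nabla\phi^T\right)=\det JF\left(1-\frac{\varepsilon\nabla b^Ts}{\|F\|}\right)>0$$

almost everywhere in the open set $U$. This contradicts (5). ■

For inexact steps we need both identities (5), concentrated at one point. Let $E\subset\Omega\cap D_F$ have full measure in $\Omega$. We denote by $\partial_EF(x)$ the set of limits of $JF(x_k)$ with $x_k\to x$ and $x_k\in E$. For $x\in\Omega$ it is a nonempty compact subset of $\partial_BF(x)$.

**Theorem 4** *Let $\varphi\in C^1(R^n)$, and let $\bar x$ be a local minimizer of $\|F\|+\varphi$ on $\Omega$ with $F(\bar x)\ne0$. Put $\bar\nu=\nu(\bar x)$. For every $E$ as above there are a vector $g$, finitely many matrices $V_i\in\partial_EF(\bar x)$ and weights $\lambda_i>0$ with sum 1 such that*

$$(g-\nabla\varphi(\bar x))^T(y-\bar x)\le0\quad\text{for all }y\in\Omega, \tag{7}$$

$$\sum_i\lambda_iV_i^T\bar\nu+g=0, \tag{8}$$

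$$\sum_i\lambda_i\det\left(V_i+\bar\nu g^T\right)=0. \tag{9}$$

**Proof.** Intersect $\Omega$ with a small closed ball about $\bar x$ and add $\|x-\bar x\|^2$ to $\varphi$. Neither change affects the assertion. We may thus assume that $\Omega$ is compact, that $F\ne0$ on $\Omega$, and that $\bar x$ is the unique minimizer.

For $\varepsilon>0$, let $p_\varepsilon$ minimize $\|F\|+\varphi+\varepsilon b$ on $\operatorname{int}\Omega$. Since $b$ is bounded below and $\operatorname{int}\Omega$ is dense in $\Omega$, we have $p_\varepsilon\to\bar x$ as $\varepsilon\to0$. Put

$$\phi_\varepsilon(x)=\varphi(x)+\varepsilon b(x)+\|x-p_\varepsilon\|^2,\qquad g_\varepsilon=\nabla\phi_\varepsilon(p_\varepsilon).$$

The sublevel sets of $\|F\|+\phi_\varepsilon$ shrink to $p_\varepsilon$. Choose a nonempty open sublevel set $U_\varepsilon$, with compact closure in $\operatorname{int}\Omega$, on which $\|x-p_\varepsilon\|\le\varepsilon$ and $\|\nabla\phi_\varepsilon(x)-g_\varepsilon\|\le\varepsilon$.

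By the first identity (5), the vectors $g_\varepsilon$ are bounded. Hence $g_\varepsilon\to g$ along a sequence $\varepsilon\to0$, and (6) gives (7). Along this sequence, and uniformly on $U_\varepsilon\cap E$, the pair of integrands in (5) approaches the compact set

$$\left\{\left(V^T\bar\nu+g,\ \|F(\bar x)\|^{1-n}\det(V+\bar\nu g^T)\right):V\in\partial_EF(\bar x)\right\}\subset R^{n+1}.$$

The mean of this pair over $U_\varepsilon$ is zero. Therefore zero belongs to the convex hull of the set, which gives (8) and (9). ■

**Remark:** Relations (7) and (8) are Clarke's condition. For a single matrix, (9) follows from (8), because $(V+\bar\nu g^T)^T\bar\nu=0$. For several matrices it is an additional restriction. No assumption on determinants is made in Theorem 4.

## 3 Inexact steps

**Lemma 5** *In the setting of Theorem 4, let $F$ satisfy $R_\kappa$ at $\bar x$. Suppose that each $V_i$ has a $\theta$-step $s_i$ at $\bar x$ with $\nabla\varphi(\bar x)^Ts_i\le\mu\|F(\bar x)\|$. Then*

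$$-g^TV_i^{-1}\bar\nu\le\mu+\theta\|V_i^{-T}g\|\quad\text{for all }i, \tag{10}$$

*and*

$$1\le\mu+\theta\kappa^{2-2/n}. \tag{11}$$

**Proof.** The vector $r_i=(V_is_i+F(\bar x))/\|F(\bar x)\|$ has norm at most $\theta$, and

$$-V_i^{-1}\bar\nu=\frac{s_i}{\|F(\bar x)\|}-V_i^{-1}r_i.$$

By (7), $g^Ts_i\le\mu\|F(\bar x)\|$. This proves (10).

Let $\Delta_i=\det V_i$ and $\Delta=\sum_i\lambda_i\Delta_i>0$. From (9), (10) and (8), in this order,

$$\Delta=-\sum_i\lambda_i\Delta_i\,g^TV_i^{-1}\bar\nu\le\mu\Delta+\theta\Big(\sum_i\lambda_i\|V_i\|\Big)\Big(\sum_i\lambda_i\Delta_i\|V_i^{-1}\|\Big). \tag{12}$$

Since $\Delta_i$ is the product of the singular values of $V_i$,

$$\|V_i\|\le\kappa^{1-1/n}\Delta_i^{1/n},\qquad\|V_i^{-1}\|\le\kappa^{1-1/n}\Delta_i^{-1/n}.$$

By Jensen's inequality, the product of the last two sums in (12) is at most $\kappa^{2-2/n}\Delta^{1/n}\Delta^{1-1/n}$. Division by $\Delta$ gives (11). ■

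The exact constant in the plane comes from the following inequality.

**Lemma 6** *Let $a=2\kappa/(1+\kappa^2)$, and let $V=(v_{jk})$ be a $2\times2$ matrix with $\det V>0$ and $\operatorname{cond}V\le\kappa$. If $v_{11}<a\sqrt{v_{11}^2+v_{21}^2}$, then*

$$v_{11}+av_{22}<2\sqrt{a\det V}.$$

**Proof.** Write

$$V=\begin{pmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{pmatrix}\begin{pmatrix}\rho&u\\0&v\end{pmatrix},\qquad\rho,v>0,\quad|\omega|\le\pi.$$

Put $c=\sqrt{1-a^2}$ and $\omega_0=\arccos a$. The hypothesis on $v_{11}$ means that $|\omega|>\omega_0$. The bound on the condition number gives

$$\rho^2+u^2+v^2\le(\kappa+\kappa^{-1})\det V=\frac{2\rho v}{a}. \tag{13}$$

Since $2\rho v/a-\rho^2\le v^2/a^2$, it follows that $a|u|\le cv$.

Let $X=\rho+av$ and $Y=a|u|$. Then $Y/X\le c/a=\tan\omega_0$, so $X\cos t+Y\sin t$ is strictly decreasing on $[\omega_0,\pi]$. Consequently

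$$v_{11}+av_{22}\le X\cos|\omega|+Y\sin|\omega|<aX+cY=a(\rho+av+c|u|).$$

By the Cauchy–Schwarz inequality and (13), the last expression is at most

$$a\left(\rho+\sqrt{u^2+v^2}\right)\le a\sqrt{2(\rho^2+u^2+v^2)}\le2\sqrt{a\det V}.\ \blacksquare$$

Let $Z_\theta$ be the set of points $x\in\Omega\cap D_F$ at which $JF(x)$ has no $\theta$-step. If the algorithm cannot break down, then $Z_\theta$ is empty, because $JF(x)\in\partial_BF(x)$.

**Theorem 7** *Let $\theta<\theta_n(\kappa)$. Let $\bar x$ be a local minimizer of $\|F\|$ on $\Omega$ at which $F\neq0$ and $R_\kappa$ holds. Then every neighborhood of $\bar x$ meets $Z_\theta$ in a set of positive measure.*

*In particular, (1) has a solution if $Z_\theta$ has measure zero and, for some $x_0\in\Omega$, the set $\{x\in\Omega:\|F(x)\|\le\|F(x_0)\|\}$ is bounded and $R_\kappa$ holds on it.*

**Proof.** Suppose that $Z_\theta$ has measure zero near $\bar x$. Choose a set $E$ of full measure that avoids $Z_\theta$ near $\bar x$. Each $V\in\partial_EF(\bar x)$ is then a limit of Jacobians that have $\theta$-steps. These steps are bounded because $V$ is nonsingular, and any of their limit points is a $\theta$-step for $V$ at $\bar x$.

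Apply Theorem 4 and Lemma 5 with $\varphi=0$ and $\mu=0$. For $n\ge3$, inequality (11) contradicts the choice of $\theta$.

Let $n=2$ and $a=\theta_2(\kappa)$. By (9), $g\ne0$. After rotations of the domain and of the range, we may assume that $\bar\nu=e_2$ and $g=-\gamma e_2$ with $\gamma>0$. Relations (8) and (9) now give

$$\sum_i\lambda_i(V_i)_{22}=\gamma,\qquad\sum_i\lambda_i(V_i)_{11}=\frac{\Delta}{\gamma},\qquad\text{where }\Delta=\sum_i\lambda_i\det V_i.$$

Inequality (10) becomes $(V_i)_{11}\le\theta\sqrt{(V_i)_{11}^2+(V_i)_{21}^2}$. Since $\theta<a$, Lemma 6 applies to each $V_i$. Averaging, we obtain

$$\frac{\Delta}{\gamma}+a\gamma<2\sqrt a\sum_i\lambda_i\sqrt{\det V_i}\le2\sqrt{a\Delta}.$$

This contradicts the inequality between the arithmetic and geometric means.

The last assertion follows by taking for $\bar x$ a global minimizer of $\|F\|$ on $\Omega$. ■

If the steps are controlled by the residual, no boundedness is needed and we also obtain an error bound.

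**Theorem 8** *Let $R_\kappa$ hold on $\Omega$, and let $\theta\kappa^{2-2/n}<1$ and $\beta>0$. Suppose that, for almost all $x\in\Omega$, the matrix $JF(x)$ has a $\theta$-step with $\|s\|\le\beta\|F(x)\|$. Then for every $x_0\in\Omega$ there is a solution $x^*$ of (1) such that*

$$\|x^*-x_0\|\le\frac{\beta\|F(x_0)\|}{1-\theta\kappa^{2-2/n}}.$$

**Proof.** Take $0<\mu<1-\theta\kappa^{2-2/n}$ and $\varepsilon>0$, and put $\varphi(x)=(\mu/\beta)\sqrt{\|x-x_0\|^2+\varepsilon^2}$. The function $\|F\|+\varphi$ attains its minimum on $\Omega$ at some $\bar x$.

Suppose that $F(\bar x)\ne0$, and let $E$ be the set where the assumed steps exist. By passing to the limit, every $V\in\partial_EF(\bar x)$ has a $\theta$-step of length at most $\beta\|F(\bar x)\|$. Since $\|\nabla\varphi\|\le\mu/\beta$, Lemma 5 applies, and (11) contradicts the choice of $\mu$.

Hence $F(\bar x)=0$, and comparison with $x_0$ gives $\|\bar x-x_0\|\le\beta\|F(x_0)\|/\mu+\varepsilon$. The solution set is closed, so it remains to let $\varepsilon\to0$ and $\mu\to1-\theta\kappa^{2-2/n}$. ■

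## 4 Examples and optimality of the bounds

The first example shows that the above results are not covered by the argument based on the Clarke Jacobian.

**Example 1.** Identify $R^2$ with the complex plane. Let $\Omega=\{|z|\le2\}$ and $F(z)=z^2/|z|-1$, with $F(0)=-1$. Every $V\in\partial_BF(z)$ has singular values 1 and 2, has determinant 2, and satisfies $F(z)=Vz-1$. The exact step therefore ends at $V^{-1}1\in\Omega$, and Theorems 3, 7 and 8 apply with $\theta=0$. On the other hand, $JF(-z)=-JF(z)$ for $z\ne0$. Thus $\partial F(0)$ contains the zero matrix, which has no $\theta$-step at the origin for any $\theta<1$.

**Example 2.** Let $\kappa>1$, $a=2\kappa/(1+\kappa^2)$, $c=\sqrt{1-a^2}$ and

$$F(x)=(ax_1,\ 1+c|x_1|+x_2),\qquad\Omega=[-1,1]\times[0,1].$$

Then $\|F\|\ge1$ on $\Omega$. The matrices of the B-differential are

$$V_\pm=\begin{pmatrix}a&0\\ \pm c&1\end{pmatrix}.$$

Their determinant is $a$ and their squared entries sum to 2, so their condition number is $\kappa$.

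If $V_\pm\in\partial_BF(x)$, then $F(x)=e_2+V_\pm x$. The step to the feasible point $(\mp c,0)$ has the residual $a(\mp c,a)$, whose norm is $a$. Hence, for $\theta\ge a$, every matrix of the B-differential has a $\theta$-step at every point of $\Omega$, although (1) has no solution. The value $\theta_2(\kappa)$ is therefore exact. For the parameters $\theta=0.999$ and $M=10$ used in [19], one may take $\kappa=1.05$.

In higher dimensions we superimpose several kinks. We say that a matrix $A$ *splits* into a finite set $\mathcal S$ if either $A\in\mathcal S$, or $A$ lies inside a segment $[A_1,A_2]$ such that $A_1-A_2$ has rank one and both endpoints split into $\mathcal S$. The recursion is required to be finite.

Splitting is preserved by multiplication with nonsingular matrices. If all elements of $\mathcal S$ have determinant 1, it is also preserved by inversion. Indeed, the determinant is affine along lines of rank one, so it equals 1 on all the segments involved. On such a segment,

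$$(A+tuv^T)^{-1}=A^{-1}-tA^{-1}uv^TA^{-1}.$$

Let $H=\{x\in R^n:x_n\ge0\}$ and $A_m=\operatorname{diag}(m^{-1},\dots,m^{-1},m^{n-1})$.

**Lemma 9** *There is a constant $C\ge1$, depending only on $n$, with the following property. For every $m\ge1$ and every unit vector $\nu$, the matrix $A_m$ splits into a finite set of matrices $V$ satisfying*

$$\det V=1,\qquad\operatorname{cond}V\le Cm^n,\qquad\min_{d\in H}\|Vd+\nu\|\le Cm^{2-2n}.$$

**Proof.** We work with $W=V^{-1}$. If $w^T$ is the last row of $W$, then $VH=\{y:w^Ty\ge0\}$. The minimum in the statement therefore equals

$$\max\{w^T\nu,0\}/\|w\|. \tag{14}$$

All constants implicit in $O(\cdot)$ depend only on $n$.

*Step 1: a splitting of the identity.* For $k<n$, let $E_k=(e_k+e_n)(e_n-e_k)^T$, so that $E_k^2=0$. Define

$$X_n=I,\qquad X_k=(I+E_k)X_{k+1},\qquad Y_k=(I-E_k)X_{k+1}.$$

All these matrices have determinant 1, and $I$ splits into $\{X_1,Y_1,\dots,Y_{n-1}\}$.

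Put $h_n=e_n$ and $h_k=2h_{k+1}-e_k$. By induction, the rows of $X_k$ are

$$e_1,\dots,e_{k-1},\ h_{k+1},\dots,h_n,\ h_k.$$

The matrix $Y_k$ has the same rows, except that row $k$ is $2e_k-h_{k+1}$ and row $n$ is $e_k$.

Let $X$ be $X_k$ or $Y_k$, where $k<n$. Since $h_j\in\operatorname{span}(e_j,\dots,e_n)$,

$$X_{ij}=0\ \text{ for }j<i<n,\qquad X_{nj}=0\ \text{ for }j<k. \tag{15}$$

Row $j$ of $X^{-1}$ expresses $e_j$ through the rows of $X$. For $j<k$, the vector $e_j$ is row $j$. The vectors $e_k$ and $h_{k+1}$ are combinations of rows $k$ and $n$, and $h_j$ is row $j-1$ for $j\ge k+2$. Using $e_j=2h_{j+1}-h_j$ for $j<n$ and $e_n=h_n$, we get

$$(X^{-1})_{ji}=0\ \text{ for }j>i+1,\qquad(X^{-1})_{jn}=0\ \text{ for }j>k+1. \tag{16}$$

*Step 2: the case $\nu=e_n$.* Let

$$D_1=\operatorname{diag}(m^3,m^5,\dots,m^{2n-1},m^{n+1}),\qquad D_2=\operatorname{diag}(m^{-2},m^{-4},\dots,m^{-2n}).$$

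Then $A_m^{-1}=D_1D_2$ splits into the matrices $W=D_1XD_2$ with $X\in\{X_1,Y_1,\dots,Y_{n-1}\}$. Their entries are

$$W_{ij}=m^{1+2(i-j)}X_{ij}\quad(i<n),\qquad W_{nj}=m^{n+1-2j}X_{nj}.$$

By (15) and (16),

$$\|W\|=O\left(\max\{m,m^{n+1-2k}\}\right),\qquad\|W^{-1}\|=O\left(\max\{m,m^{2k+1-n}\}\right).$$

Since $1\le k\le n-1$, the product is $O(m^n)$.

For $X=Y_k$ we have $W_{nn}=0$. For $X=X_1$ we have $W_{nn}=2^{n-1}m^{1-n}$ and $W_{n1}=-m^{n-1}$. In both cases (14) is $O(m^{2-2n})$.

*Step 3: arbitrary $\nu$.* Let $\det T=1$. Suppose that $p=T\nu$ lies in a segment $[p_1,p_2]$ of length at most 4, on a line whose distance from the origin is at least 1. Choose $\ell$ with $\|\ell\|\le1$ and $\ell^Ty=1$ on this line. Then $T$ splits into the two matrices

$$T_j=\left(I+(p_j-p)\ell^T\right)T,\qquad j=1,2.$$

Since $\ell^T(p_j-p)=0$, they satisfy

$$T_j\nu=p_j,\qquad\det T_j=1,\qquad\|T_j\|\le5\|T\|,\qquad\|T_j^{-1}\|\le5\|T^{-1}\|.$$

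Take a unit vector $u\perp e_n$ with $\nu\in\operatorname{span}(u,e_n)$, and consider the square with vertices $\pm2u$, $\pm2e_n$. Starting from $T=I$, split first along the chord of the square that touches the unit circle at $\nu$, and then along the sides of the square. Thus $I$ splits into matrices $T$ with $\det T=1$ and $\|T\|,\|T^{-1}\|\le25$, for which $T\nu$ is a vertex. Accordingly, $A_m^{-1}$ splits into the matrices $A_m^{-1}T$.

If $T\nu\ne2e_n$, then $A_m^{-1}T$ has condition number $O(m^n)$, and (14) vanishes for it. If $T\nu=2e_n$, we split $A_m^{-1}T$ further into the matrices $WT$, with $W$ from Step 2. Passing from $(W,e_n)$ to $(WT,\nu)$ multiplies the condition number by at most 625 and the quantity (14) by at most 50. Inversion completes the proof. ■

We now turn splittings into functions. This is the lamination construction of convex integration (see Müller and Šverák [12]). We choose the covering so that it controls the Jacobian at every point of $D_F$, because the B-differential does not ignore null sets.

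**Lemma 10** *Let $A$ split into $\mathcal S$, and let $\eta>0$. There is $c>0$ such that, for every bounded open set $G$, some Lipschitz function $w:R^n\to R^n$ has the following properties:*

*(a) $w=0$ outside $G$;*

*(b) every ball of radius $r$ in $G$ contains a ball of radius $cr$ on which $w$ is affine and $\operatorname{dist}(A+Jw,\mathcal S)\le\eta$;*

*(c) the Lipschitz constant of $w$ is at most $\eta+\max_{S\in\mathcal S}\|S-A\|$.*

**Proof.** Property (c) follows from the other two. Indeed, the smaller balls in (b) cover almost all of $G$ by the Lebesgue density theorem, and $Jw=0$ almost everywhere outside $G$.

We argue by induction on the depth of the splitting. If $A\in\mathcal S$, take $w=0$. Otherwise, write the endpoints of the first segment as $A_1=A+\alpha_1uv^T$ and $A_2=A-\alpha_2uv^T$, with unit vectors $u,v$ and $\alpha_1,\alpha_2>0$. Put

$$\psi(x)=1+\min\{\alpha_1v^Tx,-\alpha_2v^Tx\}-\frac{\eta}{2\sqrt n}\sum_j|x_j|.$$

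The set $P=\{\psi>0\}$ is a bounded convex neighborhood of the origin. We call $z+tP$ a *cell* and attach to it the function $t\max\{\psi((x-z)/t),0\}u$. At most $n+1$ hyperplanes cut the cell into open *pieces*. On each piece this function is affine, and $A$ plus its Jacobian is within $\eta/2$ of $A_1$ or $A_2$.

Fix $\tau>0$ with $\tau P\subset(-1/2,1/2)^n$. Go through the open dyadic cubes contained in $G$ in order of nonincreasing size. Whenever a cube with center $z$ and side $l$ meets no cell chosen before, choose the cell $z+l\tau P$. The chosen cells are disjoint subsets of $G$.

Let $B(x,r)\subset G$. The ball $B(x,r/2)$ contains a dyadic cube whose side $l$ satisfies $r/4\le l\sqrt n<r/2$. This cube meets a chosen cell $z+tP$ with $t\ge l\tau$. Contract that cell toward a common point until it is a translate of $l\tau P$. The result lies in the cell, by convexity, and in $B(x,r)$. Hence $B(x,r)$ contains a ball of radius $c_0r$ lying in a single piece, where $c_0>0$ depends only on $P$, $\tau$ and $n$.

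Let $w$ be the sum of the functions attached to the chosen cells and, for each piece, of the function given on that piece by the induction hypothesis for $A_1$ or $A_2$ with $\eta/2$. In each of these two families, the functions have a common Lipschitz constant and vanish outside disjoint open sets. So $w$ is Lipschitz, and (a) and (b) follow. ■

**Theorem 11** *For every $n\ge2$ there is a constant $C_n$ with the following property. If $\kappa\ge1$ and $C_n\kappa^{-2+2/n}\le\theta<1$, then there are a cube $\Omega$ and a Lipschitz function $F:R^n\to R^n$ such that:*

*(a) $F$ satisfies $R_\kappa$ on $\Omega$;*

*(b) for every $x\in\Omega$, every $V\in\partial_BF(x)$ has a $\theta$-step at $x$;*

*(c) $F$ has no zero in $\Omega$.*

**Proof.** With $C$ from Lemma 9, put $C_n=(2C)^3$ and $m=(\kappa/(2C))^{1/n}$. Then

$$m\ge1,\qquad Cm^n=\kappa/2,\qquad Cm^{2-2n}\le\theta/2.$$

The affine function $F_0(x)=e_n+A_mx$ has no zero in $H$. Choose a closed box $Q$ on which $F_0\ne0$ and whose interior contains the compact set $\{x\in H:\|F_0(x)\|\le1/\theta\}$.

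For $z\in Q$, let $\mathcal S_z$ be the set given by Lemma 9 for $\nu=F_0(z)/\|F_0(z)\|$. By continuity, there are $\eta_z>0$ and a finite set $\Sigma_z\subset H$ such that

$$y\ne0,\qquad\det V>0,\qquad\operatorname{cond}V\le\kappa,\qquad\min_{s\in\Sigma_z}\|Vs+y\|\le\theta\|y\| \tag{17}$$

whenever $\operatorname{dist}(V,\mathcal S_z)\le\eta_z$ and $\|y-F_0(z)\|\le\eta_z$.

Let $w$ be given by Lemma 10 for $A_m$, $\mathcal S_z$, $\eta_z$ and an open box $G\subset B(z,\rho_z)$. By properties (a) and (c) of that lemma, we can fix $\rho_z>0$ so small that $\|F_0+w-F_0(z)\|\le\eta_z$ on $\overline G$ for every such box. By compactness, $Q$ can be divided into finitely many boxes $G$, each lying in some $B(z,\rho_z)$. Define $F$ as the sum of $F_0$ and the corresponding functions $w$.

We claim that $\operatorname{dist}(JF(x),\mathcal S_z)\le\eta_z$ at every point $x\in\overline G\cap D_F$. By Lemma 10(b), for all small $r$ the set $G\cap B(x,r)$ contains a ball of radius proportional to $r$ on which $F$ is affine, with a matrix $S_r$ within $\eta_z$ of $\mathcal S_z$. Differentiability at $x$ forces $S_r\to JF(x)$, which proves the claim.

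Now let $x\in H$ and $V=\lim JF(x_k)\in\partial_BF(x)$. After passing to a subsequence, there are two cases.

If all $x_k$ lie in one of the boxes $\overline G$, then (17) holds with $y=F(x)$. This gives a step that satisfies the inequality in (2) and ends in $(Q\cap H)+\Sigma_z\subset H$.

If all $x_k$ lie outside $Q$, then $V=A_m$, $F(x)=F_0(x)$ and $\|F(x)\|>1/\theta$. Here $\det V=1$ and $\operatorname{cond}V=m^n\le\kappa$. The step $s=-x$ has residual $e_n$, so it satisfies the inequality in (2), and it ends at the origin.

In both cases $F(x)\ne0$. The endpoints of all these steps form a bounded subset of $H$. Any cube $\Omega\subset H$ containing them has the required properties. ■

**Remarks:** (i) After a dilation of the variable $x$, the diameter of $\Omega$ in Example 2 or Theorem 11 is smaller than any given $M$. Started in $\Omega$, the monotone and nonmonotone algorithms of [19] then never break down, while their residuals stay bounded away from zero.

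(ii) Iwaniec [8] used rank-one oscillations to show that, for $n\ge3$, a bound on $\operatorname{cond}JF$ can be lost in a uniform limit. The power $\kappa^{2-2/n}$ also appears in the estimate of Gehring and Iwaniec [6] for such limits. Neither work concerns constraints or Newton steps.

## 5 Conclusions

For a smooth equation on a compact convex body, the absence of breakdown certifies solvability for every $\theta<1$. For Lipschitz equations whose B-differential has positive determinants, it does so for exact steps, but the admissible inexactness depends on the condition number $\kappa$. The threshold is $2\kappa/(1+\kappa^2)$ in the plane and has the order $\kappa^{-2+2/n}$ in $R^n$. These results concern the existence of solutions and do not assert convergence of a particular backtracking rule.

Two questions remain open for $n\ge3$. We have determined the threshold only up to the factor $C_n$. Moreover, the functions in Theorem 11 have infinitely many affine pieces, and we do not know whether the exponent improves for piecewise smooth or semismooth functions.
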